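# Block Gibbs sampling for Bayesian random effects models: Asymptotically optimal regeneration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regenerative standard errors for the block Gibbs sampler of the one-way random effects model are computed by cutting a run into iid tours. We ask how short these tours can be made. Under the standard diffuse prior, we give a formula for the smallest possible mean tour length. Its relative error is $O(q^{-1/2})$ as the number of groups $q$ grows, uniformly over all designs and all data sets with a proper posterior. A new minorization condition, which needs no pilot run, attains the optimum to the same accuracy. The usual distinguished point method loses at least a constant factor, however it is tuned, when $q$ is large and the average group size is bounded. For balanced data with a fixed group size and an $F$ statistic within $O(q^{-1/2})$ of one, the optimal mean tour length has order $\sqrt q$. There the tuning rule of Tan and Hobert, applied with exact posterior quantiles, gives order at least $q$. The proof of optimality uses a transport form of the Blaschke–Santaló inequality. It extends to conditionally conjugate normal models with a fixed number of variance components and large conditional shape parameters.

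*Key words and phrases.* Blaschke–Santaló inequality, Minorization condition, One-way model, Regeneration rate, Stein kernel, Tour length

## 1 Introduction

In the one-way random effects model, the observations satisfy

$$Y_{ij}=\theta_i+\varepsilon_{ij},\qquad i=1,\dots,q,\quad j=1,\dots,m_i, \tag{1}$$

with independent $\theta_i\sim \mathrm N(\mu,\sigma_\theta^2)$ and $\varepsilon_{ij}\sim \mathrm N(0,\sigma_e^2)$. The *standard diffuse prior* for $(\mu,\sigma_\theta^2,\sigma_e^2)$ has density $(\sigma_\theta^2)^{-1/2}(\sigma_e^2)^{-1}$. Put $M=\sum_i m_i$, $\xi=(\mu,\theta)$ and $\tau=(1/\sigma_\theta^2,1/\sigma_e^2)$, and write $\pi$ for the posterior, which we assume to be proper. Given $\tau$, the vector $\xi$ is normal. Given $\xi$, the $\tau_i$ are independent gamma variables with shapes $\alpha_1=(q-1)/2$ and $\alpha_2=M/2$ and rates

$$W_1(\xi)=\frac12\sum_i(\theta_i-\mu)^2,\qquad W_2(\xi)=\frac12\sum_{i,j}(y_{ij}-\theta_i)^2 .$$

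The block Gibbs sampler draws $\tau_{n+1}\sim\pi(\cdot\mid\xi_n)$ and then $\xi_{n+1}\sim\pi(\cdot\mid\tau_{n+1})$.

Tan and Hobert (2009) obtained standard errors for this sampler by regenerative simulation. That method needs a function $s\ge0$ and a probability density $\nu$ with

$$\pi(\tau\mid\xi)\ge s(\xi)\,\nu(\tau)\qquad\text{for all }\tau,\xi. \tag{2}$$

One Bernoulli draw per iteration then divides the run into iid tours of mean length $1/r$, where $r=\mathrm E_\pi s$ is the *regeneration rate*. Following Mykland, Tierney and Yu (1995), they take $\nu$ to be $\pi(\cdot\mid\xi^*)$ restricted to a rectangle $D$. Each side of $D$ holds 60% of the draws in a pilot run, and the numbers $W_i(\xi^*)$ are pilot medians. The resulting standard errors are justified only when the number of tours is large, so one wants frequent regenerations.

This raises the question of how often the chain *can* regenerate. Let $L^*$ be the infimum of $1/r$ over all pairs $(s,\nu)$ satisfying (2). Every way of cutting the chain into iid tours yields such a pair (Appendix A). Hence $L^*$ is a property of the sampler itself.

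To state the answer, fix $t\in\mathbb R_+^2$, where $\mathbb R_+=(0,\infty)$, and standardize the two blocks by

$$x_i=\sqrt{\alpha_i}\Big(\frac{\tau_i}{t_i}-1\Big),\qquad w_i=\frac{t_iW_i(\xi)-\alpha_i}{\sqrt{\alpha_i}} . \tag{3}$$

Let $\eta(t)$ and $C(t)$ be the mean and covariance matrix of $w$ under $\pi(\xi\mid\tau=t)$, and let $B(t)=C(t)^{1/2}$. These are moments of normal quadratic forms and are available in closed form. Let $f(t)$ be the posterior density of $(\log\tau_1,\log\tau_2)$ at $\log t$. We prove that

$$L^*=\big(1+O(q^{-1/2})\big)\,\frac{\sqrt{qM}}{4\pi}\,\min_t\frac{\det\big(I+B(t)\big)}{f(t)}\qquad\text{as }q\to\infty. \tag{4}$$

The implied constant is absolute. Nothing is assumed about the group sizes or the data beyond propriety, and the posterior need not be unimodal or approximately normal.

The optimum is attained, to the same accuracy, by a simple rule. Take a minimizer $t$ in (4), which can be found without the normalizing constant of $f$. Compute $w$ from $\xi_n$ and $x$ from $\tau_{n+1}$, and start a new tour at time $n+1$ with probability

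$$\exp\Big\{-\tfrac12\,(w-\eta-Bx)^TB^{-1}(w-\eta-Bx)\Big\}. \tag{5}$$

Our main result (Proposition 2) covers other priors and more variance components. For balanced data it gives the following limits. Write $\mathrm{SSE}=\sum_{i,j}(y_{ij}-\bar y_i)^2$ and $\mathrm{SST}=m\sum_i(\bar y_i-\bar y)^2$.

**Corollary 1.** *Use the standard diffuse prior. Consider a sequence of data sets with $m_i\equiv m\ge2$ fixed, $\mathrm{SSE}>0$ and $q\to\infty$. Let $F_q=\frac{\mathrm{SST}/(q-1)}{\mathrm{SSE}/(M-q)}$.*

1. *If $F_q\to F\in(1,\infty)$, put $u=1/F$, $v=1-u$ and $\Delta=\sqrt{2uv/m}$. Then*
$$L^*\to\frac{1+\Delta+\sqrt{1-v^2+(1-u^2)/m+2\Delta}}{v\sqrt{1-1/m}} .$$
2. *If $(F_q-1)\sqrt{q(m-1)/(2m)}\to z\in\mathbb R$, then*
$$L^*\sim\sqrt{\frac q\pi}\;\frac{\int_0^\infty x^{-1/2}e^{-(x-z)^2/2}\,dx}{\max_{x>0}x^{1/2}e^{-(x-z)^2/2}} .$$
3. *If $F_q\to F<1$, then $L^*\sim\sqrt{2eq}$.*

*In cases 2 and 3, the rule of Tan and Hobert, with pilot quantiles replaced by exact posterior quantiles, has mean tour length at least a positive constant times $q$ for all large $q$.*

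The scale in case 2 is the one on which $F_q$ fluctuates when there is no group effect.

Splitting is due to Nummelin (1978) and Athreya and Ney (1978). Hobert, Jones, Presnell and Rosenthal (2002) justified regenerative standard errors for geometrically ergodic chains, and Román and Hobert (2012) weakened Tan and Hobert's conditions for geometric ergodicity. Rosenthal (1995) and Jones and Hobert (2004) built minorizations for variance component samplers in order to bound burn-in. These papers construct or use particular minorizations. We know of no published determination of the best rate over all of them.

The closest precedents for our proof are in information theory. Yu and Tan (2020) bound product measures lying under a joint distribution by optimizing over couplings. Yu (2026) applies the transport inequality of Fathi (2018) to the exact common information of a Gaussian pair. We use the same two tools. Artstein-Avidan, Fradelizi and Wyczesany (2026) study a related Gaussian volume product for sets. Our joint distribution is not Gaussian and its optimal rate can tend to zero. Our contribution is a reduction to a Gaussian extremal problem with a *relative* error that does not depend on the data.

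Section 2 bounds the rate of an arbitrary minorization. Section 3 shows that (5) attains the bound and that the distinguished point method falls short of it. Section 4 revisits the styrene data, and Section 5 contains some discussion. Background results are in Appendix A and the remaining proofs are in Appendix B.

## 2 An Upper Bound on the Regeneration Rate

### 2.1 The block Gibbs sampler and its minorizations

We work with a proper density on $\mathbb R_+^d\times\mathbb R^p$ of the form

$$\pi(\tau,\xi)\propto e^{-W_0(\xi)}\prod_{i=1}^d\tau_i^{\alpha_i-1}e^{-\tau_iW_i(\xi)} . \tag{6}$$

Here $\alpha_i>0$, each $W_i$ is a nonnegative polynomial of degree at most two, and $1,W_1,\dots,W_d$ are linearly independent. The form (6) arises in normal linear mixed models with power or inverse gamma priors on the variances and a flat or normal prior on the fixed effects. For model (1) with prior $(\sigma_\theta^2)^{-(a+1)}(\sigma_e^2)^{-(b+1)}$, we have $d=2$, $p=q+1$, $W_0=0$ and $\alpha=(q/2+a,\,M/2+b)$. We delete the null set on which $W_1\cdots W_d=0$.

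Set

$$\epsilon=\big(\min_i\alpha_i\big)^{-1/2}.$$

The letters $c,c'$ denote positive constants that depend only on $d$ and may change from line to line. By "$\epsilon$ is small" we mean $\epsilon\le\epsilon_0$, where $\epsilon_0\le1/4$ depends only on $d$. We write $\|\cdot\|$ for the operator norm, $\mathrm{KL}$ for relative entropy, and $\phi$ for the $\mathrm N(0,I_d)$ density.

Let $K$ be the transition kernel of the sampler. A general minorization reads $K((\tau,\xi),\cdot)\ge s(\tau,\xi)\nu(\cdot)$. Since $K$ ignores the current $\tau$, we may average $s$ over $\pi(\tau\mid\xi)$ and replace $\nu$ by its $\tau$-marginal. This gives (2) as an inequality of measures, with the same rate. If that rate is positive, then $\nu$ has a density. Setting the density to zero off its Lebesgue points makes (2) hold everywhere, because $\pi(\cdot\mid\xi)$ is continuous. Conversely, multiplying (2) by the conditional density of the next $\xi$ minorizes $K$. So it suffices to study (2). Let $r^*=1/L^*$ be the supremum of the rates.

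Fix $t\in\mathbb R_+^d$ and define $x,w,\eta,C,B$ and $f$ as in the Introduction. Linear independence makes $C$ positive definite. Let $\gamma$ be the density of independent gamma variables with shapes $\alpha_i$, standardized to mean zero and variance one:

$$\gamma(x)=\prod_i\frac{\alpha_i^{\alpha_i-1/2}e^{-\alpha_i}}{\Gamma(\alpha_i)}\Big(1+\frac{x_i}{\sqrt{\alpha_i}}\Big)^{\alpha_i-1}e^{-\sqrt{\alpha_i}x_i},\qquad x_i>-\sqrt{\alpha_i}.$$

A change of variables shows that the conditional density of $x$ given $\xi$ is

$$h_t(\xi)\,\gamma(x)\,e^{-x\cdot w},\qquad\text{where}\quad h_t(\xi)=\prod_i\Big(\frac{t_iW_i}{\alpha_i}\Big)^{\alpha_i}e^{\alpha_i-t_iW_i}\le1 . \tag{7}$$

Put $P(t)=\mathrm E_\pi h_t$. As a function of $\xi$, $h_t$ is proportional to $\pi(t\mid\xi)$. Therefore

$$h_t(\xi)\pi(\xi)=P(t)\,\pi(\xi\mid t),\qquad P(t)=\kappa f(t),\qquad \kappa=\prod_i\Gamma(\alpha_i)e^{\alpha_i}\alpha_i^{-\alpha_i}. \tag{8}$$

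Finally, define

$$\Phi(t)=\frac{P(t)}{\det(I+B(t))} .$$

By dominated convergence, $P$ is continuous and tends to zero as $t$ leaves compact subsets of $\mathbb R_+^d$. The same is then true of $\Phi$, so both functions attain their maxima, $P^*$ and $\Phi^*$.

We need three estimates, which are proved in Appendices B.1 and B.2.

**Lemma 1.** *At a maximizer of $P$ we have $\eta=0$ and $C\le I$. Hence $\Phi^*\ge2^{-d}P^*$. If $\epsilon\le1/2$ and $P(t)\ge2^{-d-1}P^*$, then $|\eta(t)|+\|B(t)\|\le c$.*

**Lemma 2.** *If $\epsilon\le1/2$, then*

1. $\int e^{z\cdot x}\gamma(x)\,dx\le e^{|z|^2}$ *for* $|z|\le1/(2\epsilon)$;
2. $\log(\gamma/\phi)(x)\le c\epsilon(1+|x|^3)$;
3. $\int(1+|x|^2)\,|\gamma-\phi|\,dx\le c\epsilon$.

**Lemma 3.** *For every $t$, there is a coupling of $\xi\sim\pi(\cdot\mid t)$ and $Y\sim\mathrm N(0,I_d)$ with $\mathrm E|w-\eta-BY|^2\le3d^4\epsilon^2$.*

Lemma 3 requires no lower bound on the eigenvalues of $C$. This matters because $C$ degenerates in cases 2 and 3 of Corollary 1.

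### 2.2 A proof of the upper bound

Let $(s,\nu)$ satisfy (2) with rate $r>0$. Then $\nu$ is dominated by a multiple of a product of gamma densities, so it has a finite mean. *Take $t$ to be this mean*, and regard $\nu$ as a density for $x$. It is then centered. With $g=s/h_t$, equations (2), (7) and (8) give

$$\nu(x)\,g(\xi)\le\gamma(x)\,e^{-x\cdot w(\xi)}\qquad\text{for all }x,\xi, \tag{9}$$

and

$$r=P(t)\,S,\qquad S=\mathrm E(g\mid\tau=t). \tag{10}$$

Where $g(\xi)>0$, take logarithms in (9) and integrate against $\nu$. The term $x\cdot w$ drops out, leaving $\mathrm{KL}(\nu\|\gamma)+\log g(\xi)\le0$. Thus $g\le1$ and $\mathrm{KL}(\nu\|\gamma)<\infty$.

From now on, suppose that $r\ge\Phi^*/2$ and that $\epsilon$ is small. By (10) and Lemma 1,

$$S\ge2^{-d-1},\qquad P(t)\ge2^{-d-1}P^*,\qquad|\eta|+\|B\|\le c .$$

We first replace $\gamma$ by $\phi$. Since $g\le1$, the event $\{g\ge S/2\}$ has probability at least $S/2$ under $\pi(\cdot\mid t)$. By Chebyshev's inequality it contains a point $\xi_0$ with $|w(\xi_0)|\le c$. At this point (9) gives $\nu(x)\le c\,\gamma(x)e^{-x\cdot w(\xi_0)}$. Lemma 2(1) and the Cauchy–Schwarz inequality now yield $\int|x|^3\nu\,dx\le c$. By Lemma 2(2),

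$$\mathrm{KL}(\nu\|\phi)\le\mathrm{KL}(\nu\|\gamma)+c\epsilon . \tag{11}$$

Next we replace $w$ by a normal vector. Take the coupling $(\xi,Y)$ of Lemma 3 and reweight it by the density $g(\xi)/S$. Write $\tilde{\mathrm E}$ for the new expectation and $\lambda$ for the new law of $Y$. The density of $\lambda$ relative to $\phi$ is $\mathrm E(g\mid Y)/S$. Jensen's inequality and the bound $g/S\le c$ give

$$\mathrm{KL}(\lambda\|\phi)\le\tilde{\mathrm E}\log(g/S),\qquad\tilde{\mathrm E}|w-\eta-BY|^2\le c\epsilon^2 . \tag{12}$$

Adjoin a vector $X\sim\nu$, coupled with $Y$ in a way to be chosen below. Because (9) holds everywhere, we may evaluate it at $(X,\xi)$, take logarithms and apply $\tilde{\mathrm E}$. Using $\tilde{\mathrm E}X=0$, $\tilde{\mathrm E}|X|^2\le c$ and (12), we get

$$\mathrm{KL}(\nu\|\gamma)+\tilde{\mathrm E}\log(g/S)+\log S\le-\tilde{\mathrm E}\,X\cdot(w-\eta)\le-\tilde{\mathrm E}\,X^TBY+c\epsilon .$$

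Together with (11) and (12), this shows that

$$-\log S\ge\mathrm{KL}(\nu\|\phi)+\mathrm{KL}(\lambda\|\phi)+\tilde{\mathrm E}\,X^TBY-c\epsilon . \tag{13}$$

It remains to choose the coupling. Let $\phi_B$ be the $\mathrm N(0,(I+B)^{-1})$ density, and put $\mathcal K=\mathrm{KL}(\nu\|\phi_B)+\mathrm{KL}(\lambda\|\phi_B)$, which is finite. Since

$$\log(\phi_B/\phi)(x)=\tfrac12\log\det(I+B)-\tfrac12x^TBx,$$

the first three terms on the right of (13) add up to

$$\log\det(I+B)+\mathcal K-\tfrac12\tilde{\mathrm E}\,(X-Y)^TB(X-Y). \tag{14}$$

The map $x\mapsto(I+B)^{1/2}x$ sends $\phi_B$ to $\phi$ and keeps $\nu$ centered. Fathi's inequality (Appendix A) therefore supplies a coupling with

$$\tilde{\mathrm E}\,(X-Y)^T(I+B)(X-Y)\le2\mathcal K .$$

As $B\le\frac{\|B\|}{1+\|B\|}(I+B)$, expression (14) is then at least $\log\det(I+B)+\mathcal K/(1+\|B\|)$. Substituting in (13) and using (10), we have proved the following.

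**Proposition 1.** *Assume (6) and let $\epsilon$ be small. Suppose that $(s,\nu)$ satisfies (2) with rate $r\ge\Phi^*/2$. Let $t$ be the mean of $\nu$, and let $B=B(t)$. Then $\|B\|\le c$ and, in the coordinates (3),*

$$r\le\Phi(t)\exp\Big\{c\epsilon-\frac{\mathrm{KL}(\nu\|\phi_B)}{1+\|B\|}\Big\}.$$

Thus a rate close to $\Phi^*$ is possible only if $t$ nearly maximizes $\Phi$ and $\nu$ is close in relative entropy to $\mathrm N(0,(I+B)^{-1})$.

## 3 Minorization and Asymptotically Optimal Regeneration

### 3.1 The method

By (7), a minorization amounts to an upper bound on $x\cdot w$ by a function of $x$ plus a function of $w$. For any $t$, we have the quadratic bound

$$x\cdot w\le x\cdot\eta+\tfrac12x^TBx+\tfrac12(w-\eta)^TB^{-1}(w-\eta). \tag{15}$$

Indeed, the right side exceeds the left by $\frac12(w-\eta-Bx)^TB^{-1}(w-\eta-Bx)$. Hence (2) holds, in the coordinate $x$, with

$$\nu_t(x)=J_t^{-1}\gamma(x)\,e^{-x\cdot\eta-x^TBx/2},\qquad s_t(\xi)=J_t\,h_t(\xi)\,e^{-(w-\eta)^TB^{-1}(w-\eta)/2},$$

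where $J_t$ normalizes $\nu_t$. The conditional probability of a regeneration is the ratio of $s_t\nu_t$ to (7), and this is exactly (5). The constant $J_t$ cancels. No draw from $\nu_t$ is needed if the segment before the first regeneration is discarded. By (8), the rate is

$$r_t=P(t)\,J_t\;\mathrm E\big[e^{-(w-\eta)^TB^{-1}(w-\eta)/2}\,\big|\,\tau=t\big]. \tag{16}$$

We can now give the main result.

**Proposition 2.** *There are $c,\epsilon_0>0$, depending only on $d$, with the following property. For every density (6) with $\epsilon\le\epsilon_0$, and every maximizer $t^*$ of $\Phi$,*

$$(1-c\epsilon)\,\Phi^*\le r_{t^*}\le r^*\le(1+c\epsilon)\,\Phi^* .$$

*Proof.* The last inequality follows from Proposition 1, since rates below $\Phi^*/2$ satisfy it trivially. For the first, let $t=t^*$. Then $P(t)\ge\Phi^*\ge2^{-d}P^*$, so $|\eta|+\|B\|\le c$. By Lemma 2(3) and the symmetry of $\phi$,

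$$J_t\ge\int(1-x\cdot\eta)\,e^{-x^TBx/2}\gamma(x)\,dx\ge\det(I+B)^{-1/2}-c\epsilon .$$

For the expectation in (16), use an orthonormal basis in which $B=\mathrm{diag}(\beta_1,\dots,\beta_d)$. Put $V=w-\eta$ and take $Y$ from Lemma 3. Both $V_j$ and $\beta_jY_j$ have $L_2$ norm $\beta_j$, so

$$\beta_j^{-1}\,\mathrm E\big|V_j^2-\beta_j^2Y_j^2\big|\le2\big(\mathrm E(V_j-\beta_jY_j)^2\big)^{1/2}\le c\epsilon .$$

Since $z\mapsto e^{-z}$ is 1-Lipschitz on $[0,\infty)$, the expectation in (16) is at least

$$\mathrm E\,e^{-Y^TBY/2}-c\epsilon=\det(I+B)^{-1/2}-c\epsilon .$$

Finally, $\det(I+B)\le c$, so both additive errors are relative errors of order $\epsilon$. $\square$

Under the standard diffuse prior, $\epsilon=\sqrt{2/(q-1)}$, and Stirling's formula gives $\kappa=4\pi(qM)^{-1/2}(1+O(1/q))$. This proves (4).

### 3.2 The distinguished point method

Call $(s,\nu)$ a *distinguished point minorization* if

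$$\nu(\tau)\propto I_D(\tau)\prod_i\tau_i^{\alpha_i-1}e^{-\tau_iW_i^*}$$

for some measurable set $D$ and some numbers $W_i^*>0$. The set need not be a rectangle, and the $W_i^*$ need not be the values of the $W_i$ at an actual point. Inside $D$, such a density has nearly the curvature of $\phi$. Proposition 1 demands the curvature of $\phi_B$, and truncation cannot make up the difference.

**Proposition 3.** *Assume (6) with $W_0=0$, let $\epsilon$ be small, and put $\omega=p/(2\sum_i\alpha_i)$. Every distinguished point minorization has rate*

$$r\le(1-c'\omega+c\epsilon)\,r^* .$$

For model (1) with the standard diffuse prior, $\omega=(q+1)/(q+M-1)$. So when $M/q$ stays bounded, the loss does not vanish as $q\to\infty$, whatever the data.

*Proof.* Given $\tau=t$, the density of $\xi$ is proportional to $\exp(-\sum_it_iW_i)$. Hence $\sum_it_iW_i$ is a constant plus $\frac12\chi^2_p$, and $\mathrm{Var}(\sum_i\sqrt{\alpha_i}w_i)=p/2$. It follows that $\|B(t)\|^2\ge\omega$ for every $t$. By Lemma 1, $\omega\le1$.

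If $r<\Phi^*/2$, the claim follows from Proposition 2. Otherwise take $t$ as in Proposition 1 and put $\beta=\|B\|\le c$. If $\beta\le24\epsilon$, then $\omega\le576\epsilon^2$ and the claim is trivial. So assume $\beta>24\epsilon$.

On $D$, the function $\log(\nu/\phi_B)$ agrees with

$$\Lambda(x)=\sum_i(\alpha_i-1)\log\big(1+x_i/\sqrt{\alpha_i}\big)+\tfrac12x^T(I+B)x+(\text{an affine function}).$$

Because $\epsilon\le1/4$, $\Lambda$ is defined on the whole ball $|x|\le2$, and its Hessian there is at least $B-12\epsilon I$. Let $e$ be a unit eigenvector of $B$ with eigenvalue $\beta$. For $|x|\le1$,

$$\Lambda(x+e)+\Lambda(x-e)-2\Lambda(x)\ge\beta/2 ,$$

so $|\Lambda|\ge\beta/8$ at one of these three points. The set $A=\{|x|\le2:|\Lambda(x)|\ge\beta/8\}$ therefore has at least one third of the volume of the unit ball.

On $A$ we have $|\nu-\phi_B|\ge(1-e^{-\beta/8})\phi_B\ge c'\beta$. This also holds outside $D$, where $\nu=0$. Pinsker's inequality gives $\mathrm{KL}(\nu\|\phi_B)\ge c'\beta^2\ge c'\omega$. Propositions 1 and 2 complete the proof. $\square$

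## 4 An Example: Styrene Exposure Data

The data analyzed by Tan and Hobert have $q=13$, $m=3$, $\mathrm{SST}=11.430$ and $\mathrm{SSE}=14.711$. In the 2008 version of their paper, 40,000 tours took 697,869 iterations under the standard diffuse prior.

We apply (5) at the mode of $f$, where $\eta=0$. The formulas of Appendix B.3 place the mode at $(\sigma_\theta^2,\sigma_e^2)\doteq(0.196,0.546)$ and give

$$C\doteq\begin{pmatrix}0.734&-0.094\\-0.094&0.237\end{pmatrix},\qquad B\doteq\begin{pmatrix}0.854&-0.070\\-0.070&0.482\end{pmatrix}.$$

A one-dimensional quadrature gives $P^*\doteq0.351$. Jensen's inequality, applied to the last two factors of (16), shows that $r_t\ge P(t)e^{-\operatorname{tr}B}$ at any sample size. Table 1 shows the comparison.

| Scheme | Mean tour length |
|---|---|
| Rectangle and distinguished point, as reported | 17.4 |
| Rule (5), finite-sample upper bound $e^{\operatorname{tr}B}/P^*$ | 10.9 |
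| Rule (5), large-$q$ approximation $\det(I+B)/P^*$ | 7.8 |

Table 1: Mean tour lengths for the styrene data. The last two entries are computed, not simulated.

The second row shows that the new rule gives shorter tours on these data. The third is only an approximation, because we have not evaluated the constants in Proposition 2.

## 5 Discussion

In case 1 of Corollary 1, the limiting matrix $C$ satisfies $\det(I-C)=v^2(1-1/m)$. The limit of $L^*$ can therefore be written as

$$\prod_j\sqrt{\frac{1+\beta_j}{1-\beta_j}},$$

where the $\beta_j$ are the eigenvalues of the limiting $B$. The logarithm of the $j$th factor is Wyner's common information of a bivariate normal pair with correlation $\beta_j$ (see Yu and Tan, 2020). In cases 2 and 3 the largest $\beta_j$ tends to one and this product is infinite, while (4) remains accurate.

Our results concern iid tours of the full block Gibbs chain. They do not limit the one-dependent tours produced by multi-step minorizations, or the tours of a marginal chain. Shorter tours also leave the ergodic averages unchanged; what they provide is more iid blocks for estimating the error. The exact optimum at a fixed $q$ remains open, as does the sharp order of the error in Proposition 2.

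# APPENDICES

## A Background on Regeneration and Transport

The block Gibbs chain has a strictly positive transition density, so it is Harris ergodic. A minorization with rate $r>0$ splits it into iid tours of mean length $1/r$ (Nummelin, 1978; Mykland et al., 1995).

We include the short argument for the converse. Write $(X_n)$ for the chain. Suppose that random times $T_0<T_1<\cdots$, which need not be stopping times, cut it into iid tours of mean length $L<\infty$. Let $\nu$ and $\nu'$ be the laws of the first and last states of a tour.

Fix a measurable set $A$ of pairs of states. By the ergodic theorem, the long-run fraction of $n$ with $(X_n,X_{n+1})\in A$ is $(\pi\otimes K)(A)$. The pairs that straddle two tours form a stationary one-dependent sequence with marginal law $\nu'\otimes\nu$. They alone contribute $(\nu'\otimes\nu)(A)/L$ to this fraction. Hence $\pi\otimes K\ge L^{-1}\nu'\otimes\nu$. So $s=L^{-1}d\nu'/d\pi$, set to zero on a suitable null set, gives a minorization of rate $1/L$.

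Let $\mathcal W_2$ denote the quadratic Wasserstein distance; the infimum defining it is attained. We use two published results.

**Fathi's inequality** (Fathi, 2018, Theorem 1.1). *If $\nu$ and $\lambda$ are probability measures on $\mathbb R^d$ and $\nu$ is centered, then*

$$\mathcal W_2(\nu,\lambda)^2\le2\,\mathrm{KL}(\nu\|\phi)+2\,\mathrm{KL}(\lambda\|\phi).$$

This is the dual form of the functional Blaschke–Santaló inequality.

**The continuity equation** (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1). *Let $(\lambda_\vartheta)_{0\le\vartheta\le T}$ be a weakly continuous family of probability measures with finite second moments. Suppose that a Borel vector field $\mathbf v_\vartheta$ satisfies $\frac d{d\vartheta}\int\psi\,d\lambda_\vartheta=\int\mathbf v_\vartheta\cdot\nabla\psi\,d\lambda_\vartheta$, in the sense of distributions, for all smooth compactly supported $\psi$. Then*

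$$\mathcal W_2(\lambda_0,\lambda_T)\le\int_0^T\|\mathbf v_\vartheta\|_{L_2(\lambda_\vartheta)}\,d\vartheta .$$

## B Technical Details

### B.1 Bounds for conditional moments

Let $H_i\ge0$ be the Hessian of $W_i$, and let $H=H_0+\sum_it_iH_i$. This matrix is nonsingular. Otherwise all the $W_i$ would be constant along some direction, contradicting propriety. Given $\tau=t$, we can write $\xi=\bar\xi+H^{-1/2}Z$ with $Z\sim\mathrm N(0,I_p)$. Then

$$U_i:=t_iW_i=\tfrac12Z^TA_iZ+\ell_i\cdot Z+U_i^0,\qquad A_i\ge0,\quad\sum_iA_i\le I. \tag{17}$$

*Proof of Lemma 1.* Let $t'_i=t_i(1+x_i/\sqrt{\alpha_i})$. By (8), $P(t')/P(t)=\mathrm E(h_{t'}/h_t\mid\tau=t)$, that is,

$$\log\frac{P(t')}{P(t)}=\sum_i\Big[\alpha_i\log\Big(1+\frac{x_i}{\sqrt{\alpha_i}}\Big)-\sqrt{\alpha_i}x_i\Big]+\log\mathrm E\big(e^{-x\cdot w}\mid\tau=t\big). \tag{18}$$

At $x=0$, this function has gradient $-\eta$ and Hessian $C-I$. So at a maximizer of $P$ we have $\eta=0$, $C\le I$ and $\det(I+B)\le2^d$.

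Now suppose $P(t)\ge2^{-d-1}P^*$. We have $\log(1+z)-z\ge-z^2$ for $|z|\le1/2$. With Jensen's inequality, (18) gives $(d+1)\log2\ge-1-x\cdot\eta$ for every unit vector $x$. Hence $|\eta|\le c$.

Evaluating $U_i\ge0$ at $Z=-\ell_i$ shows that $U_i^0\ge|\ell_i|^2/2$. Consequently

$$\mathrm{Var}\,U_i=\tfrac12\operatorname{tr}A_i^2+|\ell_i|^2\le2\,\mathrm EU_i ,$$

and so $C_{ii}\le2(1+\epsilon|\eta|)\le c$. $\square$

### B.2 Normal approximations

*Proof of Lemma 2.* The logarithm of the integral in part 1 is

$$-\sum_i\alpha_i\big[\log(1-z_i/\sqrt{\alpha_i})+z_i/\sqrt{\alpha_i}\big]\le|z|^2 .$$

In particular, each moment of $\gamma$ is bounded uniformly in $\alpha$.

For part 2, use $\Gamma(\alpha)\ge\sqrt{2\pi}\,\alpha^{\alpha-1/2}e^{-\alpha}$ and $\log(1+z)\le z-z^2/2+z^3/3$ for $z>-1$. With $z=x_i/\sqrt{\alpha_i}$, coordinate $i$ contributes at most

$$-z+\frac{z^2}2+\frac{(\alpha_i-1)z^3}3\le\epsilon\big(|x_i|+x_i^2+|x_i|^3\big)$$

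to $\log(\gamma/\phi)$.

For part 3, note that $(\gamma-\phi)_+\le\gamma\,(\log(\gamma/\phi))_+\le c\epsilon(1+|x|^3)\gamma$. Hence $\int(1+|x|^2)(\gamma-\phi)_+\le c\epsilon$. The negative part has the same integral, since $\gamma$ and $\phi$ have equal mass and equal second moments. $\square$

*Proof of Lemma 3.* We adapt the Stein kernel argument of Ledoux, Nourdin and Peccati (2015) so that small eigenvalues of $C$ do no harm. Let $V_1,\dots,V_d$ be the coordinates of $w-\eta$ in an orthonormal eigenbasis of $C$, with variances $\beta_j^2$. By (17),

$$V_j=\tfrac12\big(Z^T\tilde A_jZ-\operatorname{tr}\tilde A_j\big)+\tilde\ell_j\cdot Z,\qquad\beta_j^2=\tfrac12\operatorname{tr}\tilde A_j^2+|\tilde\ell_j|^2 .$$

Here $\tilde A_j$ is a linear combination of the $A_i$ with coefficients in $[-\epsilon,\epsilon]$. Since $A_i\ge0$ and $\sum_iA_i\le I$, we have $\|\tilde A_j\|\le\epsilon$.

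Gaussian integration by parts gives, for smooth compactly supported $\psi$,

$$\mathrm E[V_i\psi(V)]=\sum_j\mathrm E[T_{ij}\,\partial_j\psi(V)],\qquad T_{ij}=\big(\tfrac12\tilde A_iZ+\tilde\ell_i\big)\cdot\big(\tilde A_jZ+\tilde\ell_j\big).$$

We have $\mathrm ET_{ij}=\mathrm{Cov}(V_i,V_j)$. The centered variable $\bar T_{ij}=T_{ij}-\mathrm ET_{ij}$ satisfies

$$\mathrm E\bar T_{ij}^2\le\tfrac12\operatorname{tr}\big(\tilde A_j\tilde A_i^2\tilde A_j\big)+\big|\tfrac12\tilde A_i\tilde\ell_j+\tilde A_j\tilde\ell_i\big|^2\le\epsilon^2(\beta_j^2+2\beta_i^2). \tag{19}$$

Let $G\sim\mathrm N(0,\mathrm{diag}(\beta_j^2))$ be independent of $Z$. Put $V^\vartheta=V\cos\vartheta+G\sin\vartheta$ for $0\le\vartheta\le\pi/2$. Integration by parts in $Z$ and in $G$ yields

$$\frac d{d\vartheta}\mathrm E\psi(V^\vartheta)=-\sin\vartheta\cos\vartheta\sum_{i,j}\mathrm E\big[\bar T_{ij}\,\partial_i\partial_j\psi(V^\vartheta)\big].$$

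For each $(i,j)$, let $(k,l)$ be an ordering of the pair with $\beta_k\ge\beta_l$. One more integration by parts, in $G_k$, gives

$$\sin\vartheta\;\mathrm E\big[\bar T_{ij}\,\partial_k\partial_l\psi(V^\vartheta)\big]=\mathrm E\big[\bar T_{ij}\,\beta_k^{-2}G_k\,\partial_l\psi(V^\vartheta)\big].$$

The laws of $V^\vartheta$ thus satisfy the continuity equation with velocity $\cos\vartheta\,\mathrm E(\Xi\mid V^\vartheta)$, where

$$\Xi=-\sum_{i,j}\bar T_{ij}\,\beta_k^{-2}G_k\,e_l$$

and $e_l$ is the $l$th basis vector. By (19) and independence, each of the $d^2$ summands has $L_2$ norm at most $\sqrt3\,\epsilon$. So the $\mathcal W_2$ distance between the laws of $V$ and $G$ is at most $\sqrt3\,d^2\epsilon$. Take an optimal coupling, and draw $\xi$ from its conditional law given $w$. $\square$

### B.3 Specializing Proposition 2 to balanced data

This section proves Corollary 1. Constants here may depend on the sequence of data sets.

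**The matrix $C$.** Put

$$u=\frac{t_1}{t_1+mt_2},\qquad v=1-u,\qquad Q=t_2\,u\,\mathrm{SST}.$$

Split $\theta$ into its average and its $q-1$ orthonormal contrasts. Given $\tau=t$, this yields

$$2U_1=|\sqrt v\,\ell+\sqrt u\,Z|^2+Z_1'^2,\qquad 2U_2=|\sqrt u\,\ell-\sqrt v\,Z|^2+Z_2'^2+t_2\,\mathrm{SSE}. \tag{20}$$

Here $(Z,Z_1',Z_2')\sim\mathrm N(0,I_{q+1})$, and $\ell\in\mathbb R^{q-1}$ is a fixed vector with $|\ell|^2=Q$. Therefore

$$C_{11}=\frac{(q-1)u^2+1+2uvQ}{q-1},\quad C_{22}=\frac{(q-1)v^2+1+2uvQ}{M},\quad C_{12}=\frac{uv(q-1-2Q)}{\sqrt{(q-1)M}}. \tag{21}$$

**The function $P$.** Let $\alpha_0=(M-2)/2$, $k=\mathrm{SST}/\mathrm{SSE}$ and $R=t_2(\mathrm{SSE}+u\,\mathrm{SST})/2$. Integrating out $\xi$ gives

$$f(t)\propto v^{1/2}u^{(q-2)/2}\,t_2^{\alpha_0}e^{-R}.$$

With $\zeta=\log(v/u)$, the change from $\log t$ to $(\zeta,\log R)$ has unit Jacobian. Under the posterior, $R$ is $\mathrm{Gamma}(\alpha_0,1)$ and is independent of $\zeta$, whose density is

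$$f_0(\zeta)\propto v^{1/2}e^{\psi_q},\qquad\psi_q=\tfrac{q-2}2\log u-\alpha_0\log(1+ku).$$

By (8) and Stirling's formula,

$$P(t)=(1+o(1))\sqrt{4\pi/q}\;f_0(\zeta)\,(R/\alpha_0)^{\alpha_0}e^{\alpha_0-R}, \tag{22}$$

where the factor $1+o(1)$ does not depend on $t$. Hence $P^*\sim\sqrt{4\pi/q}\,\max f_0$.

By Lemma 1, the set $\mathcal T=\{P\ge P^*/4\}$ contains the maximizers of both $P$ and $\Phi$. On $\mathcal T$ we have $f_0\ge\frac14\max f_0$, and $R/\alpha_0\to1$ uniformly. Also $Q=2Rku/(1+ku)$. If $C\to C_\infty$ uniformly on $\mathcal T$, then Proposition 2 gives

$$L^*\sim\det\big(I+C_\infty^{1/2}\big)/P^*. \tag{23}$$

As a function of $\log u$, the exponent $\psi_q$ is concave, with unconstrained maximum at $u=(q-2)/((q-1)F_q)$. If $F_q\to F$, then $\psi_q/q$ and its derivatives converge locally uniformly to those of

$$\tfrac12\Big[\log u-m\log\Big(1+\frac{Fu}{m-1}\Big)\Big].$$

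For $F>0$, the second derivative of this limit in $\log u$ at $u=1/F$ is $-(m-1)/(2m)$. We also have $|d\zeta|=|d\log u|/v$. We now apply Laplace's method, with concavity supplying the domination.

*Case 1.* The maximum is interior. Uniformly on $\mathcal T$, we have $u\to1/F$ and $Q/q\to1$. With $u,v$ at their limits,

$$\max f_0\sim v\sqrt{\frac{q(m-1)}{4\pi m}},\qquad P^*\to v\sqrt{1-1/m}.$$

By (21),

$$C_\infty=\begin{pmatrix}1-v^2&-uv/\sqrt m\\-uv/\sqrt m&(1-u^2)/m\end{pmatrix},\qquad\det C_\infty=\frac{2uv}m=\Delta^2 .$$

For this $2\times2$ matrix, $\det(I+C_\infty^{1/2})=1+\Delta+\sqrt{\operatorname{tr}C_\infty+2\Delta}$. Now use (23).

*Cases 2 and 3.* Uniformly on $\mathcal T$, we have $v\to0$ and $Q=O(q)$. Hence $C_\infty=\mathrm{diag}(1,0)$, and (23) becomes

$$L^*\sim\frac{\sqrt{q/\pi}}{\max f_0}.$$

In case 2, substitute $x=v\sqrt{q(m-1)/(2m)}$. Up to an additive constant, $\psi_q$ converges to $-(x-z)^2/2$. So $f_0$ converges uniformly to

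$$\frac{x^{1/2}e^{-(x-z)^2/2}}{\int_0^\infty x^{-1/2}e^{-(x-z)^2/2}\,dx}.$$

In case 3, substitute $x=qv\,\frac{(m-1)(1-F)}{2(m-1+F)}$. Up to an additive constant, $\psi_q$ converges to $-x$. So $f_0$ converges uniformly to $x^{1/2}e^{-x}/\sqrt\pi$, whose maximum is $(2\pi e)^{-1/2}$. This proves both formulas.

In these two cases, the same calculation with the exponent of $u$ lowered by one shows that $f_0/u$ is uniformly bounded. By (22),

$$\sup_tP(t)/u=O(q^{-1/2}). \tag{24}$$

**The 60% rule.** We remain in cases 2 and 3. The limits above show that $\sigma_\theta^2=v\sigma_e^2/(mu)$, after deterministic rescaling, converges in law to a distribution with a positive density on $\mathbb R_+$. Since $W_1/(\alpha_1\sigma_\theta^2)\to1$ in probability, $W_1/\alpha_1$ has the same limit. So if $W_1^*$ is the posterior median of $W_1$, then $W_1^*/\alpha_1$ is asymptotic to the median of $\sigma_\theta^2$.

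Any interval of probability $0.6$ contains the $0.4$ and $0.6$ quantiles. Hence, for some fixed $\delta\in(0,1/2)$ and all large $q$, the $\tau_1$-side of $D$ contains both points $(1\pm2\delta)\alpha_1/W_1^*$. The mean $t$ of $\nu$ therefore has $t_1\sim\alpha_1/W_1^*$. In the coordinates (3) at this $t$, the points $x_1=\pm\delta\sqrt{\alpha_1}$ are eventually interior to that side.

Both $\nu=\nu_1\nu_2$ and $\gamma=\gamma_1\gamma_2$ are product densities. Take logarithms in (9) and integrate against the centered density $\nu_2$. Since $\mathrm{KL}(\nu_2\|\gamma_2)\ge0$, we obtain

$$\nu_1(x_1)\,g(\xi)\le\gamma_1(x_1)\,e^{-x_1w_1}.$$

Let $w_1^*=(t_1W_1^*-\alpha_1)/\sqrt{\alpha_1}$. On the first side of $D$, $\log(\nu_1/\gamma_1)$ equals $-x_1w_1^*$ plus a constant. As $\nu_1$ is centered, that constant is $\mathrm{KL}(\nu_1\|\gamma_1)\ge0$. Taking $x_1=\pm\delta\sqrt{\alpha_1}$ gives

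$$g\le\exp\big\{-\delta\sqrt{\alpha_1}\,|w_1-w_1^*|\big\}.$$

By (20), $2U_1$ is the sum of $u\chi^2_{q-2}$ and an independent variable. The $\chi^2_{q-2}$ density is $O(q^{-1/2})$, so the conditional density of $w_1$ is $O(1/u)$. It follows that $S=O\big(1/(u\sqrt q)\big)$. By (10) and (24), $r=O(1/q)$. $\square$
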